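\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\ff}{\mathbf{f}}

\begin{document}

\title{A Short Proof of the Form of the Optimal Transmit Filter under
Channel Shortening Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a known intersymbol interference channel with Gaussian inputs, a
power constraint, and a rate-optimized channel-shortening detector of memory
$L$. Modenini, Rusek, and Colavolpe showed by the calculus of variations that
the optimal transmit spectrum is determined by a trigonometric polynomial of
degree at most $L$. We prove their theorem by completing a square and
minimizing a function of one real variable. The proof holds for every bounded,
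nonzero frequency response, treats used and unused frequencies at once, and
identifies the polynomial in terms of the target response of the detector. As
a complement, we show under the same assumptions that the optimal spectrum
exists and is unique almost everywhere.
\end{abstract}

\begin{IEEEkeywords}
ISI channels, channel shortening, linear prediction, transmit filter,
waterfilling.
\end{IEEEkeywords}

\section{Introduction}
On a Gaussian channel with intersymbol interference (ISI), the best transmit
spectrum for an unconstrained receiver is given by waterfilling~\cite{Hi88}.
Optimal trellis detection, however, has a cost that is exponential in the
channel memory~\cite{Fo72}. Falconer and Magee~\cite{FaMa73} therefore proposed
to filter the received signal and run the detector on a short target response.
Such channel-shortening receivers were long designed for minimum mean square
error (MMSE), and joint transmitter and receiver designs were also
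studied~\cite{ToLaCh07}. Designs based on the achievable information rate are
due to Abou-Faycal and Lapidoth (see~\cite{Ab01}) and to Rusek and
Prlja~\cite{RuPr12}, who gave the best rate at detector memory $L$ in closed
form for Gaussian inputs.

Modenini, Rusek, and Colavolpe~\cite{MoRuCo13} maximized this rate over the
transmit filter. Their main theorem, which also appears
in~\cite{MoRuCo13c,Mo14}, describes the optimal spectrum by $L+1$ constants.
The only earlier proof known to us is theirs. It expands the objective by
Cramer's rule, changes variables, computes functional derivatives, and solves a
constrained Euler--Lagrange equation. A separate argument then deals with the
frequencies that receive no power.

In this paper, we replace these steps with a direct comparison.
\textit{The objective is a minimum over prediction filters, and once the filter
is held fixed, the spectrum can be optimized one frequency at a time.} Any
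spectrum that is not of the claimed form is strictly improved in this way. We
use no result of~\cite{MoRuCo13}, no functional derivative, and no theorem on
the existence of Lagrange multipliers.

The ingredients are classical. The minimum in question is that of linear
prediction~\cite{Ma75}. It is also the cost of the monic MMSE target design
reviewed in~\cite[Sec.~III-C]{VeEr07}, and the link between the detector
of~\cite{RuPr12} and the MMSE error spectrum is noted in~\cite[Sec.~2.3]{Mo14}.
The power allocation for a fixed filter is that of MMSE and weighted MMSE
transceivers~\cite{BeTu67,SaStPa01}, and we verify it by Everett's comparison
argument~\cite{Ev63}. Turning a rate problem into a weighted MMSE problem is
familiar from beamforming~\cite{ChAgCaCi08}. Our contribution is to combine
these ideas into a short proof, and to add existence and uniqueness of the
optimum.

Section~\ref{sec:prel} fixes the model and Section~\ref{sec:main} states the
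theorem, whose complete proof is Appendix~A. The remaining material is not
needed for that proof. Section~\ref{sec:unique} treats existence and
uniqueness, Section~\ref{sec:other} two further channel models, and
Section~\ref{sec:ex} the computation of the optimum. Section~\ref{sec:concl}
contains closing remarks.

\section{Preliminaries}\label{sec:prel}
Below we recall the rate expression and the optimization problem
of~\cite{MoRuCo13}. Throughout,
\[
\av{g}=\frac{1}{2\pi}\int_{-\pi}^{\pi}g(\omega)\,\mathrm{d}\omega ,
\]
and ``a.e.'' stands for ``almost everywhere''.

\subsection{System Model}
Independent unit-variance Gaussian symbols $\boldsymbol{u}$ pass through a
transmit filter $\boldsymbol{p}$ and a channel $\boldsymbol{h}$, giving
\[
\boldsymbol{y}=\boldsymbol{h}\star\boldsymbol{p}\star\boldsymbol{u}
+\boldsymbol{w},
\]
where $\boldsymbol{w}$ is white complex Gaussian noise of variance $N_0>0$.
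Both ends know $\boldsymbol{h}$ and $N_0$. Let $H(\omega)$ and $P(\omega)$ be
the frequency responses of the channel and the filter, and let $S=|P|^2$. We
assume only that $H$ is measurable, bounded, and not a.e.\ zero. This includes
the finite impulse responses of~\cite{MoRuCo13}, for which $H$ is continuous.

Fix the detector memory $L\ge0$ and define
\begin{equation}\label{eq:m}
m_S(\omega)=\frac{N_0}{N_0+|H(\omega)|^2S(\omega)},\qquad
b_k=\av{m_S\,e^{jk\omega}}.
\end{equation}
Let $\bb=[b_1,\dots,b_L]$, let $\BB$ be the $L\times L$ Hermitian matrix with
entries $B_{ik}=b_{k-i}$, and put
\begin{equation}\label{eq:c}
c[S]=b_0-\bb\BB^{-1}\bb^\dagger ,
\end{equation}
with $c[S]=b_0$ if $L=0$. The invertibility of $\BB$ is checked in Appendix~A.
We call
\begin{equation}\label{eq:F}
F(\omega)=1+\sum_{\ell=1}^{L}f_\ell\,e^{-j\ell\omega}
\end{equation}
a \emph{monic filter}, write $\ff=[f_1,\dots,f_L]$, and denote by $F_S$ the
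monic filter with $\ff=-\bb\BB^{-1}$.

By~\cite{RuPr12}, the optimal memory-$L$ channel-shortening detector achieves
the rate $-\log_2c[S]$, and its target response is $G^r=|F_S|^2/c[S]-1$. These
two facts give the problem its meaning. The proofs start from (\ref{eq:m}) and
(\ref{eq:c}) alone.

\subsection{Problem Formulation}
A measurable spectrum $S\ge0$ is \emph{admissible} if $\av{S}=1$. The transmit
filter problem is
\begin{equation}\label{eq:prob}
\text{minimize } c[S] \text{ over the admissible spectra } S.
\end{equation}
In~\cite{MoRuCo13}, $S$ is also required to be continuous. We treat both
versions.

\section{General Form of the Optimal Transmit Filter}\label{sec:main}
The following is Theorem~1 of~\cite{MoRuCo13}, extended to measurable spectra
and with its constants identified.

\begin{theorem}\label{th:main}
If $S=|P|^2$ solves (\ref{eq:prob}), then a.e.
\begin{equation}\label{eq:form}
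S(\omega)=\max\Bigg(0,\frac{N_0}{|H(\omega)|}
\sqrt{\sum_{\ell=-L}^{L}A_\ell e^{j\ell\omega}}
-\frac{N_0}{|H(\omega)|^2}\Bigg)
\end{equation}
for some constants $A_\ell=A_{-\ell}^*$, the right side being read as zero where
$H(\omega)=0$. One can take
\begin{equation}\label{eq:A}
\sum_{\ell=-L}^{L}A_\ell e^{j\ell\omega}=\mu^2|F_S(\omega)|^2
\quad\text{for some }\mu>0 .
\end{equation}
If $H$ is continuous and $S$ is optimal among the continuous admissible spectra,
the same conclusion holds at every $\omega$.%
\footnote{Even for discontinuous $H$, a spectrum that is optimal among the
continuous ones solves (\ref{eq:prob}), and so satisfies (\ref{eq:form}) a.e.
Indeed, continuous admissible spectra are $L^1$-dense among all admissible
spectra, and $c$ is $L^1$-continuous because
$|m_S-m_{S'}|\le|H|^2|S-S'|/N_0$.}
\end{theorem}

The proof is given in Appendix~A.

By (\ref{eq:A}), the polynomial under the square root is a positive multiple of
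$1+G^r(\omega)$, which explains why its degree is at most the detector memory.
Note also that (\ref{eq:form}) makes two assertions: the second argument of the
maximum equals $S$ where $S>0$, and it is nonpositive where $S=0$. A
stationarity equation on the support of $S$ yields only the first. In
Appendix~A, both come from the same scalar minimization.

\section{Interlude: Existence and Uniqueness}\label{sec:unique}
Theorem~\ref{th:main} is a necessary condition. To speak of \emph{the} optimal
spectrum, one should also know that there is exactly one. Call an admissible $S$
\emph{self-consistent} if it satisfies (\ref{eq:form}) a.e.\ with constants of
the form (\ref{eq:A}).

\begin{theorem}\label{th:unique}
Up to sets of measure zero, (\ref{eq:prob}) has exactly one solution, and this
solution is the only self-consistent spectrum. It can be taken continuous if $H$
is continuous. If $|H(-\omega)|=|H(\omega)|$ for all $\omega$, the constants in
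(\ref{eq:A}) are real.
\end{theorem}

The proof is given in Appendix~B.

The last assertion applies to every real channel. It confirms the statement in
the introduction of~\cite{MoRuCo13} that $L+1$ real numbers then suffice, even
when complex transmit filters are allowed.

\section{Other Applications of the Theorem}\label{sec:other}

\subsection{MIMO-ISI Channels with Perfect Channel Knowledge}
In~\cite{MoRuCo13}, a multiple-input multiple-output (MIMO) channel with ISI is
split by a singular value decomposition into scalar channels
$\Sigma_1(\omega),\dots,\Sigma_N(\omega)$, each with its own detector. One then
maximizes $-\sum_n\log_2c_n[S_n]$ subject to $\sum_n\av{S_n}=N$, where $c_n$ is
(\ref{eq:c}) for the channel $\Sigma_n$. We take this architecture as given and
assume that each $\Sigma_n$ satisfies our hypotheses on $H$.

At an optimum, $S_n$ must minimize $c_n$ among spectra of the same power
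$\rho_n=\av{S_n}$. If $\rho_n>0$, apply Theorem~\ref{th:main} to $S_n/\rho_n$
with noise variance $N_0/\rho_n$. If $\rho_n=0$, take all $A_\ell=0$. In both
cases $S_n$ has the form (\ref{eq:form}) a.e., with $H=\Sigma_n$.

\subsection{Shaping Pulses for Bandlimited Channels}
For bandwidth $W$ and symbol time $T$ with $2WT<1$, pulse design is modeled
in~\cite{MoRuCo13} by $H=1$ for $|\omega|\le2\pi WT$ and $H=0$ elsewhere in
$[-\pi,\pi]$. Theorem~\ref{th:main} applies directly to this discontinuous
response. It gives
\[
S(\omega)=N_0\max\big(0,\mu|F_S(\omega)|-1\big)
\]
a.e.\ in the band, and $S=0$ a.e.\ outside it. Allowing discontinuous spectra
matters here: for $L=0$, the optimum is constant in the band and jumps to zero
at its edges.

\section{Optimization Procedure and an Example}\label{sec:ex}
The comparison in Appendix~A can be used as an iteration. Given an admissible
$S$, compute $F_S$, choose $\mu$ so that (\ref{eq:form})--(\ref{eq:A}) define a
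spectrum of unit power, and replace $S$ by that spectrum. By (\ref{eq:chain})
below, the rate strictly increases unless $S$ is self-consistent. In that case
$S$ is already optimal, by Theorem~\ref{th:unique}. The iteration thus has no
suboptimal fixed point.

As an example, let $L=0$. Then $F_S=1$ for every $S$, and a single step gives
the optimum
\[
S(\omega)=\max\left(0,\frac{\mu N_0}{|H(\omega)|}
-\frac{N_0}{|H(\omega)|^2}\right).
\]
This is the classical transmit spectrum for a linear MMSE
receiver~\cite{BeTu67}. Detector memory modifies it only by replacing the
constant $\mu$ with $\mu|F_S(\omega)|$.

\section{Conclusion}\label{sec:concl}
For Gaussian inputs and a known channel with bounded, nonzero response, the
theorem of Modenini, Rusek, and Colavolpe follows from writing the objective as
a prediction error and holding the predictor fixed. The same representation
shows that the optimal spectrum exists, is unique a.e., and is characterized by
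its relation to its own predictor. As in~\cite{MoRuCo13}, the constants are in
general left to numerical computation.

\section*{Appendix A: Proof of Theorem~\ref{th:main}}
We write $c$ as a minimum, solve a scalar problem, and compare two spectra.

\emph{Step 1: Completing the square.}
Let $S$ be admissible and $F$ monic. Since $m_S>0$ a.e., and a nonzero
trigonometric polynomial has finitely many zeros,
$\ff\BB\ff^\dagger=\av{|F-1|^2m_S}>0$ for $\ff\ne\mathbf{0}$. So $\BB$ is
positive definite, and
\begin{align*}
\av{|F|^2m_S}&=b_0+\bb\ff^\dagger+\ff\bb^\dagger+\ff\BB\ff^\dagger\\
&=c[S]+(\ff+\bb\BB^{-1})\,\BB\,(\ff+\bb\BB^{-1})^\dagger .
\end{align*}
Hence
\begin{equation}\label{eq:min}
c[S]\le\av{|F|^2m_S},\quad\text{with equality for }F=F_S .
\end{equation}

\emph{Step 2: One frequency.}
For $Q(\omega)=\sum_{\ell=0}^{L}q_\ell e^{-j\ell\omega}$, define
\begin{equation}\label{eq:SQ}
S_Q=\frac{N_0}{|H|^2}\max\big(0,|QH|-1\big),
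\end{equation}
with $S_Q=0$ where $H=0$. This is the right side of (\ref{eq:form}) with $|Q|^2$
under the square root. At a fixed $\omega$, the function
\[
\phi(s)=s+\frac{N_0^2|Q|^2}{N_0+|H|^2s},\qquad s\ge0,
\]
has derivative
\[
\phi'(s)=1-\left(\frac{N_0|QH|}{N_0+|H|^2s}\right)^2 ,
\]
which is negative for $s<S_Q(\omega)$ and positive for $s>S_Q(\omega)$.
Therefore $S_Q(\omega)$ is the unique minimizer of $\phi$.

\emph{Step 3: Comparison.}
Let $S$ be admissible and $F=F_S$. Since $x-1\le x^2/4$, we have
$S_Q\le N_0|Q|^2/4$, so $\av{S_{\mu F}}$ is finite and continuous in $\mu\ge0$
by dominated convergence. It is zero at $\mu=0$, and it increases to infinity
because $FH\ne0$ on a set of positive measure. Choose $\mu>0$ so that
$S'=S_{\mu F}$ is admissible. Using (\ref{eq:min}), then Step~2 with $Q=\mu F$,
and then the equality case of (\ref{eq:min}), we get
\begin{align}
1+N_0\mu^2c[S']&\le\av{S'+N_0\mu^2|F|^2m_{S'}}\nonumber\\
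&\le\av{S+N_0\mu^2|F|^2m_{S}}\nonumber\\
&=1+N_0\mu^2c[S].\label{eq:chain}
\end{align}
The minimizer in Step~2 is unique, so the second inequality is strict unless
$S=S'$ a.e. An optimal $S$ therefore equals $S'$ a.e. This is (\ref{eq:form})
with (\ref{eq:A}), and $A_\ell=A_{-\ell}^*$ because $\mu^2|F|^2$ is real.

If $H$ is continuous, so is $S'$, since it vanishes on the open set
$\{\mu|FH|<1\}$, which contains the zeros of $H$. The same comparison then
applies to an optimum $S$ among continuous spectra, and continuous functions
that agree a.e.\ agree everywhere.\hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem~\ref{th:unique}}

\emph{Existence.}
Identify $Q$ with its coefficient vector, and let
$\mathcal{K}=\{Q\in\mathbb{C}^{L+1}:\av{S_Q}=1\}$. This set is nonempty by
Step~3. By dominated convergence, $\av{S_Q}$ and the numbers $b_k$ associated
with $S_Q$ are continuous in $Q$. So $\mathcal{K}$ is closed, and
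$Q\mapsto c[S_Q]$ is continuous on it. Choose $\epsilon>0$ such that
$E=\{\omega\in[-\pi,\pi]:|H(\omega)|\ge\epsilon\}$ has positive measure. For
$Q\in\mathcal{K}$,
\[
2\pi\ge\int_ES_Q\,\mathrm{d}\omega
\ge N_0\int_E\frac{|Q|}{|H|}\,\mathrm{d}\omega-\frac{2\pi N_0}{\epsilon^2}.
\]
The last integral is a norm on $\mathbb{C}^{L+1}$, so $\mathcal{K}$ is bounded.
Thus $c[S_Q]$ attains its minimum over $\mathcal{K}$ at some $Q_0$. By
(\ref{eq:chain}), every admissible spectrum is matched or improved by some $S_Q$
with $Q\in\mathcal{K}$. Hence $S_{Q_0}$ solves (\ref{eq:prob}). As in
Appendix~A, it is continuous when $H$ is.

\emph{Self-consistent spectra are optimal.}
Let $S$ be self-consistent with constant $\mu$, and let $\tilde S$ be any
admissible spectrum. Write $F,m,c$ for $F_S,m_S,c[S]$, and
$\tilde F,\tilde m,\tilde c$ for the same quantities at $\tilde S$. The equation
$\bb^\dagger+\BB\ff^\dagger=\mathbf{0}$ that defines $F$ reads
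\begin{equation}\label{eq:orth}
\av{e^{-j\ell\omega}F^*m}=0,\qquad \ell=1,\dots,L .
\end{equation}
In particular, $\langle\tilde FF^*m\rangle=\av{|F|^2m}=c$. Expanding the square
below and using $1/\tilde m=1/m+|H|^2(\tilde S-S)/N_0$ gives
\begin{equation}\label{eq:gap}
\tilde c-c=\av{\frac{|\tilde F\tilde m-Fm|^2}{\tilde m}}
+\frac{\big\langle|FHm|^2(S-\tilde S)\big\rangle}{N_0}.
\end{equation}
Self-consistency gives $1/m=\max(1,\mu|FH|)$ a.e. So $|FHm|\le1/\mu$ a.e., with
equality where $S>0$. Both spectra have unit power, so the last term of
(\ref{eq:gap}) is nonnegative. Thus $\tilde c\ge c$, and $S$ is optimal.

\emph{Uniqueness.}
Every solution is self-consistent by Theorem~\ref{th:main}. Let $S$ and
$\tilde S$ be two solutions. Then (\ref{eq:gap}) forces $\tilde F\tilde m=Fm$
a.e.

Regard $F$ and $\tilde F$ as polynomials in $z=e^{-j\omega}$ with constant term
$1$. We recall the standard argument that $F$ has no zero in $|z|\le1$
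(cf.~\cite{VaTuKi97}). If $1/a$ is a zero, write $F=(1-az)D$ with
$\deg D\le L-1$. Then $D=F+azD$, and (\ref{eq:orth}) gives
\[
\av{|D|^2m}=\av{|F|^2m}+|a|^2\av{|D|^2m}.
\]
Since $\av{|F|^2m}>0$, we get $|a|<1$.

So $\tilde F/F$ is analytic on the closed unit disc. On the unit circle it
equals $m/\tilde m$ a.e., and is therefore real there. By the maximum principle
its imaginary part vanishes in the disc, so it is constant, and its value at
$z=0$ is $1$. Hence $\tilde m=m$ a.e., which means that $\tilde S=S$ a.e.\ where
$H\ne0$. Where $H=0$, both spectra vanish a.e.\ by Theorem~\ref{th:main}.

\emph{Real constants.}
If $|H|$ is even, replacing $S(\omega)$ by $S(-\omega)$ conjugates every $b_k$
and leaves the real number $c[S]$ unchanged. By uniqueness, the optimal $S$ is
even a.e. The $b_k$ are then real, and so are the coefficients of $F_S$ and the
constants in (\ref{eq:A}).\hfill$\blacksquare$

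\end{document}
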